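# A Short Proof of the Oracle Inequalities for Regularizers with Bounded Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Argyriou's oracle inequalities for least squares with a regularizer whose slopes lie between two positive constants. The argument moves one coordinate of the estimator at a time, and it needs neither subgradients nor convexity. The bounds on estimation error, prediction error and sparsity follow, with their original constants, from a single inner product. The same computation gives the stated confidence level $1-d^{-\Gamma^2}$, which the original proof does not establish, whenever $\Gamma\ge1$ and the target is nonzero. Finally, we show that the original statement is false if either proviso is dropped.

## 1 Introduction

The standard guarantees for the Lasso control its $L_1$ error, its prediction error and its number of nonzero components under a Restricted Eigenvalue assumption [5]. Argyriou [1, Thm. 3.1] extended all three to convex regularizers with slopes in an interval $[A,B]$. His proof describes the subdifferential of the regularizer, selects a subgradient by the max formula, derives an inequality for an arbitrary comparison vector, and then specializes it.

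In this paper we prove the same bounds directly. One correction to the statement is unavoidable. The theorem in [1] claims confidence $1-d^{-\Gamma^2}$ for every value $\Gamma>0$ of a tuning constant. Its proof assigns this probability to an event [1, (3.11)] which amounts to $\chi^2_n\le2\Gamma^2\log d$, and whose probability in fact tends to zero when $\log d=o(n)$. The usual repair, a union bound, gives only $1-d^{1-\Gamma^2}$. Our results are as follows:

- two short deterministic lemmas, which use no outside result, give all three bounds; with the union bound they form a complete proof at level $1-d^{1-\Gamma^2}$ (Sec. 3);
- the same two lemmas give the stated level $1-d^{-\Gamma^2}$ for $\Gamma\ge1$ and a nonzero target, by way of one more tail estimate based on Gaussian isoperimetry (Sec. 3);
- the stated level is false for every $\Gamma<1$, and for a zero target it is false for every $\Gamma$ (Sec. 4).

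Several ingredients come from earlier work. Pairing the optimality conditions with the error vector is standard [1, 9, 13], and it has been applied to nonconvex penalties [8, 10]. The cone argument and the counting of nonzero components through the largest eigenvalue are as in [5]. Dalalyan, Hebiri and Lederer [7] project the noise on the span of the relevant columns. Bellec, Lecué and Tsybakov [3, Prop. 3.2] and Bellec and Tsybakov [4] use Gaussian concentration to pass from probability $1/2$ to any confidence level, for the prediction error and with extra additive terms. Measuring the noise by its distance to a convex set is familiar from denoising [11].

What we add is the removal of the convex analysis, and a splitting of the noise under which all three bounds keep their constants. In particular, we need no Lipschitz property of the estimator, as used in [4]. We know of no earlier valid proof of the three bounds at level $1-d^{-\Gamma^2}$.

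## 2 Methodology

The data are
$$y=Xw^*+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_n),\tag{2.1}$$
where $\sigma>0$ and $X\in\mathbb R^{n\times d}$ is fixed, with columns of norm $\|X_i\|=\sqrt n$. Following [1] we take $d>n$; the appendix shows that $d\ge2$ is enough. We write $\phi_{\max}$ for the largest eigenvalue of $X^\top X/n$ and $M(w)$ for the number of nonzero components of $w$. The vector $w_I$ agrees with $w$ on $I$ and vanishes elsewhere.

### 2.1 Regularization with Bounded Slope Functions

The estimator $\hat w$ is any solution of
$$\min\Big\{\frac1n\|Xw-y\|^2+2\lambda f(|w|):w\in\mathbb R^d\Big\},\tag{2.2}$$
where $\lambda>0$ and $|w|=(|w_1|,\dots,|w_d|)$. We use only one property of $f$.

**Assumption 2.1.** *There are constants $0<A\le B$ such that, for all $z\in\mathbb R^d_+$, $\tau\ge0$ and $i$,*
$$A\tau\le f(z+\tau e_i)-f(z)\le B\tau.\tag{2.3}$$

### 2.2 Examples

Every regularizer admitted in [1] satisfies (2.3), with the same constants $A=\min_iA_i$ and $B=\max_iB_i$. There, $f$ is convex and increasing in each coordinate. For $z\ne0$ with $z_i=0$, the right derivative of $\tau\mapsto f(z+\tau e_i)$ starts at $A_i>0$ and has supremum $B_i$. The chords of this convex function thus have slopes in $[A_i,B_i]$. This gives (2.3) off the $i$-th axis. It extends to the axis by continuity, since $f(|\cdot|)$ is finite and convex on $\mathbb R^d$.

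For instance, $\|z\|_1+\alpha\|z\|_p$ has $A=1$ and $B=1+\alpha$. Assumption 2.1 also allows nonconvex functions such as $\sum_i(z_i+\min\{z_i,1\})$.

## 3 Sparsity Bounds

Let $J$ be the support of $w^*$ and $s=|J|$. We rescale by setting
$$Z=\frac X{\sqrt n},\qquad \xi=\frac\nu{\lambda\sqrt n},\qquad \delta=\frac{\hat w-w^*}\lambda,\qquad h=Z\delta,$$
so that $y-X\hat w=\lambda\sqrt n\,(\xi-h)$. The regularizer enters only through the first lemma.

**Lemma 3.1.** *Under Assumption 2.1, the vector $u=Z^\top(\xi-h)$ satisfies $|u_i|\le B$ for all $i$, and $u_i\operatorname{sgn}(\hat w_i)\ge A$ whenever $\hat w_i\ne0$.*

**Proof.** Adding $\tau$ to $\hat w_i$ changes the quadratic term in (2.2) by $\tau^2-2\lambda\tau u_i$. By minimality,
$$\tau u_i-\frac{\tau^2}{2\lambda}\le f(|\hat w+\tau e_i|)-f(|\hat w|).$$
The right side is at most $B|\tau|$. It is at most $-A|\tau|$ for a small step that moves a nonzero $\hat w_i$ towards zero. Divide by $|\tau|$ and let $\tau\to0$ from each side. ■

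Next we recall the Restricted Eigenvalue assumption of [5], in the form used in [1].

**Assumption 3.1.** $RE(s,c)$:
$$\kappa(s,c):=\min\Big\{\frac{\|Zx\|}{\|x_I\|}:|I|\le s,\ x\ne0,\ \|x_{I^c}\|_1\le c\|x_I\|_1\Big\}>0.$$

Put $m=\sqrt s/\kappa(s,c)$, with $m=0$ if $s=0$. Taking $x=e_i$ and $I=\{i\}$ shows that $\sqrt s\le m$.

The main lemma splits the noise into a part that is weakly correlated with the columns and a part of small norm. We shall apply it with $\theta=0$ and with $\theta=\rho$.

**Lemma 3.2.** *Let $0\le\theta\le\rho<A$, $a=A-\rho$ and $b=B+\rho$. Suppose that Assumption 2.1 and $RE(s,c)$ hold, with $c=b/a$, and that $\xi=v+r$, where*
$$\|r\|\le\theta\sqrt s,\qquad |Z_i^\top v|\le\rho-\theta\ \ (i\in J),\qquad |Z_i^\top v|\le\rho\ \ (i\notin J).\tag{3.1}$$
*Then*
$$\|\delta\|_1\le(1+c)\,bm^2,\qquad \|h\|\le bm,\qquad M(\hat w)\le\phi_{\max}c^2m^2.\tag{3.2}$$

**Proof.** Let $g=Z^\top(r-h)=u-Z^\top v$. By Lemma 3.1, $|g_i|\le b-\theta$ on $J$, and $g_i\operatorname{sgn}(\hat w_i)\ge a$ whenever $\hat w_i\ne0$. Off $J$ we have $\delta_i=\hat w_i/\lambda$, so $g_i\delta_i\ge a|\delta_i|$. Since $\langle g,\delta\rangle=\langle r-h,h\rangle$,
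$$\langle h-r,h\rangle+a\|\delta_{J^c}\|_1\le(b-\theta)\|\delta_J\|_1.\tag{3.3}$$

Note that $\langle r,h\rangle\le\theta m\|h\|$. We claim that $\|\delta_J\|_1\le m\|h\|$. Otherwise (3.3) gives $a\|\delta_{J^c}\|_1\le b\|\delta_J\|_1$, and then $RE(s,c)$ gives $\|\delta_J\|_1\le\sqrt s\,\|\delta_J\|\le m\|h\|$, a contradiction. Hence (3.3) yields
$$\|h\|^2+a\|\delta_{J^c}\|_1\le bm\|h\|.$$
Thus $\|h\|\le bm$ and $\|\delta\|_1\le(1+c)m\|h\|$, which proves the first two bounds.

For the third, $a^2M(\hat w)\le\|g\|^2\le\phi_{\max}\|h-r\|^2$. By (3.3) and the claim,
$$\begin{aligned}\|h-r\|^2&=2\langle h-r,h\rangle-\|h\|^2+\|r\|^2\\&\le2(b-\theta)m\|h\|-\|h\|^2+\theta^2m^2\\&\le(b-\theta)^2m^2+\theta^2m^2\le b^2m^2.\qquad\blacksquare\end{aligned}$$

It remains to see how often (3.1) holds. For a standard normal variable $N$ and $t>0$, recall that
$$P(|N|>t)\le\min\Big\{1,\frac{\sqrt{2/\pi}}t\Big\}e^{-t^2/2},\qquad P(\chi_2^2>t^2)=e^{-t^2/2}.\tag{3.4}$$
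The first estimate is all that the level $1-d^{1-\Gamma^2}$ requires.

The next lemma recovers the missing factor $d$. It uses the Gaussian isoperimetric inequality [6, 12] in the following form: *if $G'$ is standard Gaussian in a Euclidean space and $K$ is a closed set with $P(G'\in K)\ge1/2$, then $P(\operatorname{dist}(G',K)>x)\le P(N>x)$ for all $x\ge0$.*

**Lemma 3.3.** *Let $G\sim\mathcal N(0,I_n)$, $s\ge1$, $t>0$ and $q:=e^{t^2/2}\ge d$. Let $V$ be the orthogonal complement of $\{Z_i:i\in J\}$ and $K=\{v\in V:\|Z^\top v\|_\infty\le t\}$. Then*
$$P\big(\operatorname{dist}(G,K)>t\sqrt s\big)\le1/q.$$

**Proof.** If $d\le3$, then $n\le2$, and the assertion follows from $0\in K$ and (3.4). So let $d\ge4$, and let $G'$ be the projection of $G$ on $V$. Each $Z_i^\top G'$ is centered Gaussian with variance at most $1$. By (3.4) and the union bound,
$$P(G'\notin K)\le(\pi\log d)^{-1/2}<1/2.$$
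Now
$$\operatorname{dist}(G,K)^2=\|G-G'\|^2+\operatorname{dist}(G',K)^2,$$
and the two terms are independent. The first is chi-square with at most $s$ degrees of freedom. By isoperimetry in $V$, the second is stochastically at most $N^2$. It therefore suffices to show that $P(\chi^2_{s+1}>st^2)\le1/q$.

For $s=1$ this is (3.4). For $s\ge2$, write $\chi^2_{s+1}$ as an independent sum $\chi^2_2+\chi^2_{s-1}$ and condition on the second term. Since $P(\chi^2_2>x)\le e^{-7x/16}$ for every real $x$, and $8\le q^{3/2}$,
$$P(\chi^2_{s+1}>st^2)\le q^{-7s/8}\,\mathbb E\,e^{7\chi^2_{s-1}/16}=q^{-7s/8}\,8^{(s-1)/2}\le q^{-(s+6)/8}\le1/q.\qquad\blacksquare$$

We can now prove the theorem. Inequalities (3.5)–(3.7) below are (3.13)–(3.15) of [1].

**Theorem 3.1.** *In the model (2.1), let $f$ satisfy Assumption 2.1. Let $\Gamma>0$ and $\lambda>\frac{\Gamma\sigma}A\sqrt{\frac{2\log d}n}$, and put*
$$\rho=\frac{\Gamma\sigma}\lambda\sqrt{\frac{2\log d}n},\qquad s=M(w^*),\qquad c=\frac{B+\rho}{A-\rho}.$$
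*Suppose that $RE(s,c)$ holds. Then every solution $\hat w$ of (2.2) satisfies*
$$\|\hat w-w^*\|_1\le\frac{(B+A)(B+\rho)\Gamma}{\rho(A-\rho)\kappa^2(s,c)}\,\sigma s\sqrt{\frac{2\log d}n},\tag{3.5}$$
$$\|X(\hat w-w^*)\|^2\le\frac{2(B+\rho)^2\Gamma^2}{\rho^2\kappa^2(s,c)}\,\sigma^2s\log d,\tag{3.6}$$
$$M(\hat w)\le\frac{(B+\rho)^2\phi_{\max}}{(A-\rho)^2\kappa^2(s,c)}\,s,\tag{3.7}$$
*on an event of probability*

*(a) at least $1-d^{1-\Gamma^2}$ in all cases;*

*(b) at least $1-d^{-\Gamma^2}$ if $\Gamma\ge1$ and $w^*\ne0$.*

**Proof.** The hypothesis on $\lambda$ says that $\rho<A$. We have
$$\|\hat w-w^*\|_1=\lambda\|\delta\|_1,\qquad \|X(\hat w-w^*)\|^2=n\lambda^2\|h\|^2,\qquad 1+c=\frac{A+B}{A-\rho}.$$
Substituting $\lambda=\frac{\Gamma\sigma}{\rho}\sqrt{\frac{2\log d}n}$ shows that (3.5)–(3.7) are exactly (3.2). So we need only verify (3.1). Put $t=\Gamma\sqrt{2\log d}$ and $G=\nu/\sigma$, so that $\xi=(\rho/t)G$ and $e^{t^2/2}=d^{\Gamma^2}$.

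(a) Take $\theta=0$ and $v=\xi$. Then (3.1) reads $\|Z^\top G\|_\infty\le t$. By (3.4), this fails with probability at most $d^{1-\Gamma^2}$.

(b) Take $\theta=\rho$, and let $v$ be $\rho/t$ times the point of $K$ nearest to $G$. Then (3.1) reads $\operatorname{dist}(G,K)\le t\sqrt s$. By Lemma 3.3, this fails with probability at most $d^{-\Gamma^2}$. ■

The event in (a) contains the event $\{\|G\|\le t\}$ on which the proof in [1] is carried out. Hence, for every $\Gamma$ and $w^*$, we obtain the three bounds wherever that proof does. In case (a) we also have $r=0$, and the proof of Lemma 3.2 reduces to
$$\|h\|^2+a\|\delta_{J^c}\|_1\le b\|\delta_J\|_1\le bm\|h\|,\qquad a^2M(\hat w)\le\|Z^\top h\|^2\le\phi_{\max}\|h\|^2.$$

## 4 Lower Bounds

We now show that neither proviso in Theorem 3.1(b) can be dropped, even for the Lasso. The poor behavior of the Lasso under too little regularization is known; see [2]. An explicit design suffices here.

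**Theorem 4.1.** *Let $f=\|\cdot\|_1$, $d=n+1$ and $X=[\sqrt n\,I_n,\ \mathbf 1]$, where $\mathbf 1$ is the vector of ones. Fix $\Gamma>0$ and $\rho\in(0,1)$, and let $\lambda=\frac{\Gamma\sigma}\rho\sqrt{\frac{2\log d}n}$. In both cases below, the hypotheses of [1, Thm. 3.1] hold for large $n$.*

*(i) If $M(w^*)=1$ and $\Gamma<\rho$, the probability of (3.6) tends to $0$ as $n\to\infty$.*

*(ii) If $w^*=0$ and $\rho^2>\Gamma^2/(1+\Gamma^2)$, then (3.6) fails with probability greater than $d^{-\Gamma^2}$ for large $n$.*

**Proof.** Here $A=B=1$, and $c$ does not depend on $n$. Distinct columns of $Z$ have inner product $0$ or $n^{-1/2}$. If $\sum_{i\ne j}|x_i|\le c|x_j|$, then
$$\|Zx\|\ge|Z_j^\top Zx|\ge(1-c/\sqrt n)\,|x_j|.$$
Thus $\kappa(1,c)\ge1/2$ for large $n$, while $RE(0,c)$ is vacuous.

For $i\le n$, Lemma 3.1 gives $|h_i|\ge|\xi_i|-1$. The $\xi_i$ are independent, and for fixed $\beta>0$ the Gaussian tail satisfies
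$$p_\beta:=P(|\xi_i|>\beta)=d^{-\beta^2\Gamma^2/\rho^2+o(1)}.$$

(i) Choose $1<\beta<\rho/\Gamma$. The number of $i\le n$ with $|\xi_i|>\beta$ is binomial with mean $np_\beta\to\infty$. Each such $i$ contributes at least $(\beta-1)^2$ to $\|h\|^2$, so $\|h\|\to\infty$ in probability. But (3.6) says that $\|h\|\le(1+\rho)/\kappa(1,c)\le4$.

(ii) Now (3.6) says that $h=0$. This fails with probability at least $1-(1-p_1)^n\ge\frac12\min\{1,np_1\}$. The last quantity exceeds $d^{-\Gamma^2}$ for large $n$, because $1-\Gamma^2/\rho^2>-\Gamma^2$. ■

## 5 Appendix

Beyond ensuring $d\ge2$, the convention $d>n$ was used only for the case $d\le3$ of Lemma 3.3. The following lemma therefore extends Theorem 3.1 to all $d\ge2$ and all $n$.

**Lemma 5.1.** *Lemma 3.3 holds for $d\in\{2,3\}$ and every $n$.*

**Proof.** If $s=1$, the union bound has only $d-1$ nonzero terms and gives
$$P(G'\notin K)\le\frac{1-1/d}{\sqrt{\pi\log d}}<\frac12.$$
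The rest of the proof for $s=1$ is unchanged.

Let $s\ge2$. The set $K$ contains every vector orthogonal to all the columns, so $\operatorname{dist}(G,K)^2$ is stochastically at most $\chi^2_d$. For $d=2$ we have $P(\chi^2_2>2t^2)=q^{-2}\le1/q$. For $d=3$, integration by parts and (3.4) give
$$P(\chi^2_3>2t^2)=P(|N|>\sqrt2\,t)+\frac{2t}{\sqrt\pi}e^{-t^2}\le\frac1q\Big(1+\frac{2t}{\sqrt\pi}\Big)e^{-t^2/2}.$$
The factor multiplying $1/q$ is decreasing for $t\ge1$, and it is below $0.9$ at the smallest admissible value $t=\sqrt{2\log3}$. ■
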